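# On the Price of a Fixed Priority List in Risk-Averse Stochastic Facility Location with or without Idle Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Shen (2021) compare two ways of opening capacitated facilities under uncertain demand and budget: following one priority list throughout, or revising the list in every period. They bound the value of revision from below. We ask how large it can be when shipping costs are metric and the uncertainty concerns the size of the market. The answer depends on whether budgets leave capacity idle.

If they do, a fixed list can lose an unbounded factor, and we find the exact number of spare sites that repairs it. When utilization is at most $\beta$, one list has its first $k+\lceil\beta k\rceil-1$ sites within a factor 9 of the best $k$ sites, for all $k$ and all market sizes at once. With one spare site fewer, no finite factor is possible.

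If budgets match a growing demand, no spare site is needed. In every metric with $M$ sites, one list is within $O(\log M)$ of the optimum at every node of the scenario tree. For a fixed demand profile and budget distributions with a bounded number of modes, the worst ratio of the two-stage to the multistage optimum is $\Theta(\kappa\sqrt{\log M})$. Here $\kappa=1-\lambda+\lambda/(1-\alpha)$ is determined by the risk parameters.

**Key words:** multistage stochastic integer programming; capacitated facility location; prioritization; optimal transport; discrepancy

## 1. Introduction

Networks of warehouses or charging stations are built in installments, before the eventual size of the market is known. A plan for a small market need not be part of a good plan for a large one, and an opened facility is costly to move. The order of construction therefore matters.

*Fixed and Adaptive Priority Lists.* Koç and Morton (2015) rank the candidate sites and open as many from the top as the budget permits. Yu and Shen (2021) place this rule in a risk-averse multiperiod model with equal capacities. Their two-stage model keeps one list, and their multistage model reorders the unopened sites as information arrives. They give instance-dependent lower bounds on the difference between the optimal values $z^{TS}$ and $z^{MS}$.

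*Markets of Uncertain Size.* Without an assumption on demand, the ratio $z^{TS}/z^{MS}$ cannot be bounded. If an early stage reveals which of two distant customers will have all the demand, then $z^{MS}=0<z^{TS}$ is possible. We study a planner who knows where demand will grow but not how far. For a fixed spatial profile and no capacities, market size only rescales the cost, and a single list is within a constant factor of the optimum for every budget (Mettu and Plaxton 2003).

With capacities, market size changes which sites are best. This raises our question: *how much can a fixed list lose merely because the size of the market is unknown?* To our knowledge, it has not been studied. Table 1 summarizes the answers.

**Table 1. Main results**

| | With idle capacity | Without idle capacity |
|---|---|---|
| Demand at cumulative budget $k$ | $\theta\boldsymbol\mu$, for any $\theta\le\beta k$ | Increasing in $k$, with total $k$ |
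| Upper bound | $9\kappa$ with $\lceil\beta k\rceil-1$ spare sites (Theorem 1) | $O(\kappa\log M)$ (Theorem 2); $O(\kappa\sqrt{\log M})$ for a fixed profile and few modes (Theorem 3) |
| Lower bound | Unbounded with one spare site fewer (Example 1) | $\Omega(\kappa\sqrt{\log M})$ (Theorem 4) |

Section 2 formulates the models and treats idle capacity. Section 3 treats budgets that match demand, and Section 4 concludes. Appendix A discusses earlier work, Appendix B contains the proofs of the upper bounds, and Appendix C gives the tight examples.

*Notation.* We write $[M]=\{1,\dots,M\}$ and $|\boldsymbol d|=\sum_v d_v$. Vector inequalities are componentwise, and logarithms have base 2.

## 2. Price of a Fixed List with Idle Capacity

We state the models in Section 2.1, study a transportation subproblem in Section 2.2, and determine the number of spare sites in Section 2.3.

### 2.1. Problem Formulations

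Let $V$ be a finite set containing the sites $[M]$, where $M\ge2$, and the customers. The distance $c$ on $V$ is symmetric and satisfies the triangle inequality. Distinct points may be at distance zero. Each site can be opened once and has capacity 1.

For $\boldsymbol d\in\mathbb R_+^V$ and $S\subseteq[M]$ with $|S|\ge|\boldsymbol d|$, the shipping cost is
$$Q(S,\boldsymbol d)=\min\Big\{\sum_{i\in S,\,v\in V}c_{iv}y_{iv}:\ \sum_{i\in S}y_{iv}=d_v\ \forall v,\ \ \sum_v y_{iv}\le1\ \forall i,\ \ \boldsymbol y\ge0\Big\}.$$
Let $Q^*(k,\boldsymbol d)=\min_{|S|=k}Q(S,\boldsymbol d)$.

A finite scenario tree has stages $0,\dots,T$. Each non-root node $n$ has a stage $t_n$, a probability $p_n$, a demand $\boldsymbol d_n$, and a budget of $F_n$ new facilities. The cumulative budget $K_n$ is the sum of the budgets on the path to $n$, and $|\boldsymbol d_n|\le K_n\le M$. If $S$ is open at $n$, the cost there is $\gamma_{t_n}Q(S,\boldsymbol d_n)$, where $\gamma_t\ge0$ is a stage weight.

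Let $g_t$ be the random cost in stage $t$. For $\lambda_t\in[0,1]$ and $\alpha_t\in(0,1)$, put
$$\rho_t=(1-\lambda_t)\mathbb E+\lambda_t\mathrm{CVaR}_{\alpha_t},\qquad \kappa=\max_t\Big(1-\lambda_t+\frac{\lambda_t}{1-\alpha_t}\Big).$$

A *list* is an ordering of $[M]$. We write $S_k$ for its first $k$ sites, with $S_k=[M]$ if $k>M$.

- The *two-stage model* chooses a list and has $S_{K_n}$ open at node $n$. Its value $z^{TS}$ is the minimum of $\sum_t\rho_t(g_t)$.
- The *multistage model* orders the unopened sites at every non-leaf node, and each child $n$ opens the first $F_n$ of them. Its value $z^{MS}$ is the minimum of $\sum_t\mathbb E[\rho_t(g_t\mid\text{node at stage }t-1)]$. This is the expected conditional risk measure of Homem-de-Mello and Pagnoncelli (2016).

**Remark 1.** Yu and Shen also allow ties and unspent budget. Neither helps, because $Q$ is nonincreasing in $S$. They further add the number of precedence relations to the cost. That term changes each optimal value by at most $TM(M-1)/2$, and we omit it. Our upper bounds hold for their objective after adding this amount, and our lower bounds hold after scaling up $c$.

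We compare both models with a planner who may relocate every facility at every node.

**Lemma 1.** *Let $z^*=\sum_n p_n\gamma_{t_n}Q^*(K_n,\boldsymbol d_n)$. Then $z^*\le z^{MS}$. Moreover, $\sum_t\rho_t(g_t)\le\kappa\sum_t\mathbb E g_t$ for all nonnegative costs $g_t$.*

Orient the edges $a$ of the complete graph on $V$ arbitrarily. A *flow* $\phi$ assigns a real number to each edge. Its vector of net inflows is $\partial\phi$, and its cost is $c(\phi)=\sum_a c_a|\phi_a|$. For a vector $\boldsymbol\xi$ with sum zero, define the seminorm
$$\|\boldsymbol\xi\|=\min\{c(\phi):\partial\phi=\boldsymbol\xi\}.$$
If $\boldsymbol d,\boldsymbol d'\ge0$ have equal totals, then $\|\boldsymbol d-\boldsymbol d'\|$ is the least cost of transporting one to the other. Composing transport plans gives
$$|Q(S,\boldsymbol d)-Q(S,\boldsymbol d')|\le\|\boldsymbol d-\boldsymbol d'\|.\tag{1}$$

### 2.2. Solutions of the Substructure Problem

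Fix a set $R$ of available sites. Among the optimal plans for $Q(R,\boldsymbol d)$, take the lexicographically smallest, and let $U(R,\boldsymbol d)$ be the set of sites that it uses.

**Lemma 2.** *Let $0\le\boldsymbol d\le\boldsymbol d'$ and $|\boldsymbol d'|\le|R|$. Then*

1. *$U(R,\boldsymbol d)\subseteq U(R,\boldsymbol d')$;*
2. *$|\boldsymbol d|\le|U(R,\boldsymbol d)|\le\sum_v\lceil d_v\rceil$.*

### 2.3. The Exact Number of Spare Sites

Fix a *profile* $\boldsymbol\mu\ge0$ with $|\boldsymbol\mu|=1$ and a utilization limit $\beta\in(0,1]$. Put $s(0)=0$ and $s(k)=k+\lceil\beta k\rceil-1$ for $k\ge1$.

**Theorem 1.** *There is a list such that*
$$Q(S_{s(k)},\theta\boldsymbol\mu)\le9\,Q^*(k,\theta\boldsymbol\mu)\qquad\text{for all }k\in[M]\text{ and }0\le\theta\le\beta k.$$
*Hence, on every tree with $\boldsymbol d_n=\theta_n\boldsymbol\mu$ and $\theta_n\le\beta K_n$, opening $S_{s(K_n)}$ at node $n$ has two-stage objective value at most $9\kappa z^{MS}$.*

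The list does not depend on the tree. For $\beta=1$, fewer than twice as many facilities compensate, up to the stated factor, for all the information available to an adaptive planner.

**Remark 2.** The function $s$ is optimal wherever it uses a spare site. For every $\beta$ and $k$ with $\beta k>1$, Example 1 shows that $s(k)-1$ sites give no finite guarantee. In particular, $z^{TS}/z^{MS}$ is unbounded already for $M=3$ and $T=2$.

## 3. Price of a Fixed List without Idle Capacity

We now let the budget follow the market. Section 3.1 reduces the problem to rounding a chain of vectors, Section 3.2 carries out the rounding, and Section 3.3 states the resulting bounds.

### 3.1. Problem Formulations

An instance is *matched* if $\boldsymbol d_n=\boldsymbol d^{K_n}$, where $|\boldsymbol d^k|=k$ and $\boldsymbol d^k\le\boldsymbol d^l$ for $k\le l$. Thus the market grows along a known path at an uncertain speed, and capacity is funded exactly as needed. The instance is *proportional* if, in addition, $\boldsymbol d^k=k\boldsymbol\mu$.

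For $\boldsymbol d\in\mathbb R^V$ with integer total, define the rounding error
$$e(\boldsymbol d)=\min\{\|\boldsymbol X-\boldsymbol d\|:\boldsymbol X\in\mathbb Z^V,\ |\boldsymbol X|=|\boldsymbol d|\}.$$
It satisfies $e(\boldsymbol d\pm\boldsymbol d')\le e(\boldsymbol d)+e(\boldsymbol d')$. Taking $\boldsymbol X$ to be the indicator of an optimal set of sites gives
$$e(\boldsymbol d^k)\le Q^*(k,\boldsymbol d^k).\tag{2}$$

An integer vector may put several facilities at one point, or at a point that is not a site. The next lemma repairs this.

**Lemma 3.** *Let $\mathcal K\subseteq\{0,\dots,M\}$. Let $(\boldsymbol X^k)_{k\in\mathcal K}$ be nonnegative integer vectors, nondecreasing in $k$, with $|\boldsymbol X^k|=k$. Then some list satisfies*
$$Q(S_k,\boldsymbol d^k)\le Q^*(k,\boldsymbol d^k)+2\|\boldsymbol X^k-\boldsymbol d^k\|\qquad\text{for all }k\in\mathcal K.$$

### 3.2. Solutions of the Substructure Problem

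Our first rounding result compares each vector in a chain with its own best rounding. These errors may vary arbitrarily along the chain, and some may vanish.

**Proposition 1.** *Let $0\le\boldsymbol d^1\le\dots\le\boldsymbol d^B$ be any vectors with integer totals, and let $\Gamma_B=1+20\lceil\log(B+1)\rceil$. There are integer vectors $0\le\boldsymbol X^1\le\dots\le\boldsymbol X^B$ with the same totals such that*
$$\|\boldsymbol X^k-\boldsymbol d^k\|\le\Gamma_B\,e(\boldsymbol d^k)\qquad\text{for all }k\in[B].$$

Proposition 1 adds up the errors made at the levels of a recursion. Our second result makes them cancel. If every multiple of $\boldsymbol Z/b$ can be rounded cheaply, then the points of $\boldsymbol Z$ must lie on a short path, whatever the metric. Along that path the errors behave like a martingale.

**Proposition 2.** *Let $\boldsymbol Z\in\mathbb Z_+^V$ be a multiset of $b\ge1$ points. It has a random ordering whose first $j$ points $\boldsymbol Z_j$ satisfy*
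$$\mathbb E\Big\|\boldsymbol Z_j-\frac jb\boldsymbol Z\Big\|\le18\sqrt{\lceil\log b\rceil}\ \max_{0\le i\le b}e\Big(\frac ib\boldsymbol Z\Big)\qquad\text{for all }0\le j\le b.$$

### 3.3. Bounds on the Ratio $z^{TS}/z^{MS}$

**Theorem 2.** *Consider a matched instance with $B\le M$ distinct positive cumulative budgets. Some list satisfies*
$$Q(S_{K_n},\boldsymbol d_n)\le\big(3+40\lceil\log(B+1)\rceil\big)\,Q^*(K_n,\boldsymbol d_n)$$
*at every node $n$. Hence $z^{TS}\le O(\kappa\log M)\,z^{MS}$.*

Theorems 1 and 2 hold node by node. The factor $\kappa$ therefore disappears from them if both planners use the same monotone, positively homogeneous risk functional.

For the sharper bound, let
$$w(k)=\sum_{n:\,K_n=k}p_n\gamma_{t_n},\qquad k=0,\dots,M.$$
A function is *unimodal* if it is nondecreasing up to some point, its mode, and nonincreasing afterwards. An instance has *at most $P$ modes* if $w$ is a sum of $P$ nonnegative unimodal functions.

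One can take $P=T$ whenever the cumulative budget of each stage has a unimodal distribution. This covers independent budgets that are uniform on intervals of integers, since their sums are log-concave.

**Theorem 3.** *There is an absolute constant $C$ such that every proportional matched instance with at most $P$ modes satisfies*
$$z^{TS}\le C\kappa\big(\sqrt{\log M}+\log P\big)\,z^{MS}.$$

**Theorem 4.** *There are absolute constants $c_0>0$ and $M_0$ with the following property. For all $M\ge M_0$, $\lambda\in[0,1]$ and $\alpha\in(0,1)$, some proportional matched instance on a line, with $T=2$, at most two modes and risk parameters $(\lambda,\alpha)$, satisfies*
$$z^{TS}\ge c_0\,\kappa\sqrt{\log M}\;z^{MS}>0.$$
*For $\lambda=0$, this also holds with one mode and stagewise independent budgets.*

Together, these theorems show that the worst ratio is $\Theta(\kappa\sqrt{\log M})$ whenever $2\le P\le2^{\sqrt{\log M}}$. Up to a constant, no geography is worse than a straight road with uniform demand.

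## 4. Conclusion

We studied the cost of committing to one priority list in a market of uncertain size. With idle capacity, the cost is unbounded until $\lceil\beta k\rceil-1$ spare sites are allowed, and it is then at most $9\kappa$. With matched budgets it is $O(\kappa\log M)$, and its exact order is $\kappa\sqrt{\log M}$ for proportional demand with few modes.

One gap remains. For matched instances with arbitrarily many modes, or with a profile that changes as the market grows, we have shown only that the worst ratio lies between $\Omega(\kappa\sqrt{\log M})$ and $O(\kappa\log M)$. We have not optimized the constants or treated unequal capacities.

## Appendix A. Literature Review and Contributions

### A.1. Value of Multistage Planning

Huang and Ahmed (2009) bound the difference between two-stage and multistage optima in risk-neutral capacity planning. Yu and Shen (2024) give lower and upper bounds for a risk-averse version without priority lists. For the model with lists, Yu and Shen (2021) give lower bounds. Our results concern the worst-case ratio in that last model.

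### A.2. Incremental and Capacitated Medians

Without capacities, the constant of Mettu and Plaxton (2003) was lowered to 8 by Chrobak et al. (2008) and Lin et al. (2010), and to $2+4\sqrt2$ by Chrobak and Hurand (2011). The backward doubling scheme in our proof of Theorem 1 comes from the two papers that obtained 8. Opening about $2k$ facilities is a known device for a single capacitated instance (Aardal et al. 2015).

Part 2 of Lemma 2 adapts the argument by which Li (2015) passes from soft to hard capacities. Part 1 is a fractional form of the nesting property of optimal matchings (Kalyanasundaram and Pruhs 1993, Khuller et al. 1994). Theorem 1 adds a single list for all budgets and market sizes, together with the exact number of spare sites.

### A.3. Sequences and Transport Distance

Graham (2020) used the method of Halász (1981) to show that the first $n$ terms of any sequence in $[0,1)$ are infinitely often at transport distance $\Omega(\sqrt{\log n}/n)$ from the uniform measure. Example 2 embeds this obstruction in a scenario tree.

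For uniform measure in dimension at least two, sequences with no such loss exist (Brown and Steinerberger 2020, Gwóźdź 2026). In general metric spaces, Boedihardjo (2025) compares independent samples with optimal equal-weight approximations, up to polylogarithmic factors and an obstruction caused by sudden drops in the optimal error. Proposition 1 holds for every measure on a finite metric space and follows these drops.

The closest technique to Proposition 1 is that of Maga (2026). He combines recursive halving with monotone transport on a line to approximate every measure on the unit square with star discrepancy $O(\log n/n)$. Step 1 of our proof is a network counterpart of his Lemma 4. His error bound is absolute, whereas ours is relative to the optimum at each index and holds in every metric.

Proposition 2 combines a moat-packing bound in the style of Goemans and Williamson (1995) with a randomized van der Corput ordering. Its new ingredient is a bound on the spanning tree of a point set in terms of the rounding errors of its multiples.

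## Appendix B. Details of the Proofs

**Proof of Lemma 1.** Recall that $\mathrm{CVaR}_\alpha(g)=\min_\eta\{\eta+\mathbb E(g-\eta)_+/(1-\alpha)\}$. This is at least $\mathbb Eg$. For $g\ge0$, the choice $\eta=0$ shows that it is at most $\mathbb Eg/(1-\alpha)$, which gives the second claim. The conditional form of the lower bound shows that any multistage policy has objective value at least $\sum_t\mathbb Eg_t\ge z^*$. ∎

**Proof of Lemma 2.** Order plans first by cost and then lexicographically. This is a translation-invariant total order on $\mathbb R^{R\times V}$. The chosen plans $\boldsymbol y$ for $\boldsymbol d$ and $\boldsymbol y'$ for $\boldsymbol d'$ are the minima of their feasible sets. Therefore:

> (∗) There is no $\boldsymbol\pi\ne0$ such that $\boldsymbol y+\boldsymbol\pi$ is feasible for $\boldsymbol d$ and $\boldsymbol y'-\boldsymbol\pi$ is feasible for $\boldsymbol d'$.

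Indeed, both $\boldsymbol\pi$ and $-\boldsymbol\pi$ would exceed zero in the order.

For part 1, let $\ell_i$ and $\ell_i'$ be the loads of site $i$ under the two plans, and suppose that $\ell_i>\ell_i'$. View $\boldsymbol y'-\boldsymbol y$ as a signed flow in the bipartite graph from demand points to sites. Demand points have nonnegative net outflow, and site $i$ has positive net outflow. Flow decomposition gives a path, following the direction of this flow, from $i$ to a vertex with positive net inflow. That vertex must be a site $j$ with $\ell_j<\ell_j'$. A small flow $\boldsymbol\pi$ along the path contradicts (∗). So all loads are monotone, and part 1 follows.

For part 2, the lower bound follows from the capacities. Suppose that one component of the support graph of $\boldsymbol y$ contains two sites with load below 1. A small flow can then be sent in either direction along a path between them, contradicting (∗) with $\boldsymbol d'=\boldsymbol d$. Hence a component with total demand $A>0$ contains exactly $\lceil A\rceil$ sites. Summing over components gives the upper bound. ∎

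**Proof of Theorem 1.** Let $\mathrm{med}(k)=\min_{|S|=k}\sum_v\mu_v\min_{i\in S}c_{iv}$ be the uncapacitated optimum. Then
$$Q^*(k,\theta\boldsymbol\mu)\ge\max\{\theta\,\mathrm{med}(k),\ Q([M],\theta\boldsymbol\mu)\}.\tag{3}$$
Set $k_1=1$, and let $k_{j+1}$ be the least $k\le M$ with $\mathrm{med}(k)<\mathrm{med}(k_j)/2$. When there is none, set $J=j$ and $k_{J+1}=M+1$.

Obtain $\boldsymbol\mu_j$ by moving $\boldsymbol\mu$ to the nearest sites of an optimal $k_j$-median solution. It has at most $k_j$ nonzero entries, and $\|\boldsymbol\mu_j-\boldsymbol\mu\|\le\mathrm{med}(k_j)$.

Start with $R_{J+1}=[M]$. For $j=J,\dots,1$, define
$$U_k=U(R_{j+1},\beta k\boldsymbol\mu_j)\quad(k_j\le k<k_{j+1}),\qquad R_j=U_{k_j}.$$
These sets are well defined, because $|R_{j+1}|\ge\beta k$ for the indicated $k$. By Lemma 2 they are nested and satisfy $|U_k|<\beta k+k$, so $|U_k|\le s(k)$. List the sites in order of first appearance, followed by any that remain. Then $U_k\subseteq S_{s(k)}$.

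Let $k_j\le k<k_{j+1}$ and $\theta\le\beta k$. Part 1 of Lemma 2 gives $Q(U_k,\theta\boldsymbol\mu_j)=Q(R_{j+1},\theta\boldsymbol\mu_j)$. Applying (1) twice,
$$Q(U_k,\theta\boldsymbol\mu)\le Q(R_{j+1},\theta\boldsymbol\mu)+2\theta\,\mathrm{med}(k_j).$$
Repeat this step at $k_{j+1},\dots,k_J$. Since $\sum_{i=j}^J\mathrm{med}(k_i)\le2\,\mathrm{med}(k_j)\le4\,\mathrm{med}(k)$, we obtain
$$Q(U_k,\theta\boldsymbol\mu)\le Q([M],\theta\boldsymbol\mu)+8\theta\,\mathrm{med}(k).$$
Now apply (3), and then Lemma 1. ∎

**Proof of Lemma 3.** By Lemma 2, the sets $S_k=U([M],\boldsymbol X^k)$ are nested and have exactly $k$ elements. They are therefore prefixes of one list. Also $Q(S_k,\boldsymbol X^k)=Q([M],\boldsymbol X^k)$. Two applications of (1) give
$$Q(S_k,\boldsymbol d^k)\le Q([M],\boldsymbol d^k)+2\|\boldsymbol X^k-\boldsymbol d^k\|,$$
and $Q([M],\boldsymbol d^k)\le Q^*(k,\boldsymbol d^k)$. ∎

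**Proof of Proposition 1.** Write $e_k=e(\boldsymbol d^k)$. Choose an integer vector $\boldsymbol O^k$ and a flow $\phi^k$ with $\partial\phi^k=\boldsymbol O^k-\boldsymbol d^k$ and $c(\phi^k)=e_k$. We construct integer flows $\Delta^k$ and set $\boldsymbol X^k=\boldsymbol O^k+\partial\Delta^k$. This vector automatically has the correct total.

Add $\boldsymbol d^0=0$ and an integer vector $\boldsymbol d^{B+1}\ge\boldsymbol d^B$. At these two indices take $\boldsymbol X=\boldsymbol O=\boldsymbol d$ and $\phi=\Delta=0$. For indices $k<l$ that have already been treated, define
$$H(k,l)=\sum_a c_a\max\{|\Delta^k_a|,|\Delta^l_a|\}.$$

*Claim.* If $\boldsymbol X^k\le\boldsymbol X^l$ and $k<m<l$, then $\Delta^m$ can be chosen so that $\boldsymbol X^k\le\boldsymbol X^m\le\boldsymbol X^l$ and
$$H(k,m),\ H(m,l)\ \le\ H(k,l)+e_k+e_l+e_m.\tag{4}$$

*Step 1: a fractional solution.* Put $\psi^k=\phi^k+\Delta^k$ and $\psi^l=\phi^l+\Delta^l$. The flow $\psi^l-\psi^k$ carries the nonnegative supplies $\boldsymbol d^l-\boldsymbol d^k$ to the nonnegative demands $\boldsymbol X^l-\boldsymbol X^k$. Decompose it into cycles and supply-to-demand paths that follow its direction on every edge. Paths of length zero are allowed.

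Discard the cycles, and multiply each path starting at $v$ by $(d^m_v-d^k_v)/(d^l_v-d^k_v)\in[0,1]$. The resulting flow $\chi$ lies between $0$ and $\psi^l-\psi^k$ on every edge. It carries $\boldsymbol d^m-\boldsymbol d^k$ to a vector $\boldsymbol r$ with $0\le\boldsymbol r\le\boldsymbol X^l-\boldsymbol X^k$.

Let $\Delta=\psi^k+\chi-\phi^m$. Then $\boldsymbol O^m+\partial\Delta=\boldsymbol X^k+\boldsymbol r$, so
$$\boldsymbol X^k\le\boldsymbol O^m+\partial\Delta\le\boldsymbol X^l.\tag{5}$$
On each edge, $\psi^k+\chi$ lies between $\psi^k$ and $\psi^l$. With $u_a=\max\{|\Delta^k_a|,|\Delta^l_a|\}$, this gives
$$|\Delta_a|\le u_a+|\phi^k_a|+|\phi^l_a|+|\phi^m_a|.$$

*Step 2: an integer solution.* Minimize $\sum_a c_a(|\Delta_a|-u_a)_+$ over flows $\Delta$ satisfying (5). By Step 1, the minimum is at most $e_k+e_l+e_m$.

To linearize, write $\Delta=\Delta'+\Delta^+-\Delta^-$ with $|\Delta'_a|\le u_a$ and $\Delta^\pm\ge0$, and charge only for $\Delta^\pm$. The constraint matrix $[\partial,\partial,-\partial]$ is totally unimodular, and all bounds are integers. So there is an integer minimizer $\Delta^m$.

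Both $\max\{|\Delta^k_a|,|\Delta^m_a|\}$ and $\max\{|\Delta^m_a|,|\Delta^l_a|\}$ are at most $u_a+(|\Delta^m_a|-u_a)_+$. This proves the claim.

*Step 3: the order of insertion.* Say that $m$ has class $i$ if $2^i\le e_m<2^{i+1}$, and class $-\infty$ if $e_m=0$. Start with the pair $(0,B+1)$, for which $H=0$. Given a pair $(k,l)$, consider the indices of lowest class strictly between them, and let $m$ be their median. Apply the claim to $m$, and recurse on $(k,m)$ and $(m,l)$.

Along a branch of the recursion, classes never decrease. Each class occurs at most $D=\lceil\log(B+1)\rceil$ times on the branch, because each occurrence at least halves the number of its remaining members. When $m$ is inserted we have $e_k,e_l\le2e_m$, so by (4) the value of $H$ rises by at most $5e_m$.

If $m$ has class $i$, summing along its branch gives
$$c(\Delta^m)\le5D\sum_{i'\le i}2^{i'+1}\le20De_m.$$
If $e_m=0$, all increments on its branch vanish, and the same bound holds. Finally, $\|\boldsymbol X^m-\boldsymbol d^m\|\le e_m+c(\Delta^m)$. ∎

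**Proof of Theorem 2.** Apply Proposition 1 to the $B$ nonzero demand vectors of the instance. Lemma 3 and (2) give a list within a factor $1+2\Gamma_B$ at every node. Lemma 1 gives the last assertion. ∎

**Proof of Proposition 2.** Let $E=\max_i e(i\boldsymbol Z/b)$, and let $\tau$ be the length of a minimum spanning tree on the support of $\boldsymbol Z$.

*Step 1: $\tau\le18E$.* For $r>0$, join two support points if their distance is at most $2r$. Let $N(r)$ be the number of components. Kruskal's algorithm gives $\tau=2\int_0^\infty(N(r)-1)\,dr$.

For a component $A$, let $A^r$ be the set of points of $V$ within distance $r$ of $A$. For fixed $r$ these sets are disjoint. Let $\delta(v)$ be the distance from $v$ to the support. If $v\in A^r$ and $v'\notin A^r$, then $A$ contains the support points nearest to $v$, and so
$$\delta(v)\le r<\delta(v)+c_{vv'}.$$
Thus the number of cuts $A^r$ crossed by the edge $vv'$, integrated over $r$, is at most $2c_{vv'}$.

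Write $Z(A)=\sum_{v\in A}Z_v$. Any flow from $i\boldsymbol Z/b$ to an integer vector carries at least $\operatorname{dist}(iZ(A)/b,\mathbb Z)$ across the cut $A^r$. Consequently,
$$2E\ge\int_0^\infty\sum_A\operatorname{dist}\big(iZ(A)/b,\mathbb Z\big)\,dr.$$

Average over $i\in\{0,\dots,b-1\}$. If $N(r)\ge2$, then $0<Z(A)<b$. Hence $iZ(A)/b$ is uniform on a subgroup of $\mathbb R/\mathbb Z$ of some order $q\ge2$. Its mean distance to $\mathbb Z$ is $1/4$ for even $q$ and $(q^2-1)/(4q^2)\ge2/9$ for odd $q$. Therefore $2E\ge(2/9)(\tau/2)$, as claimed.

By doubling the tree and shortcutting, we can number the points $x_1,\dots,x_b$ so that $\sum_p c_{x_px_{p+1}}\le36E$.

*Step 2: a random ordering.* Split $x_1,\dots,x_b$ into its first $b_1=\lceil b/2\rceil$ and last $b_2=b-b_1$ points. Order the two parts recursively and independently. Draw an independent uniform $\zeta\in[0,1)$. Interleave the two orders so that, for each $j$, exactly $I_j=\lfloor jb_1/b+\zeta\rfloor$ of the first $j$ points come from the first part. This is possible because $I_j$ goes from $0$ to $b_1$ in steps of 0 or 1. Moreover, $\mathbb EI_j=jb_1/b$ and $\operatorname{Var}I_j\le1/4$.

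Let $Y_{jp}$ count the points among $x_1,\dots,x_p$ that occupy the first $j$ positions. We claim that
$$\mathbb EY_{jp}=jp/b,\qquad\operatorname{Var}Y_{jp}\le\lceil\log b\rceil/4.$$
This is trivial for $b=1$. For $b\ge2$, condition on $I_j$. By induction, the conditional variance is at most $(\lceil\log b\rceil-1)/4$. The conditional mean is $I_jp/b_1$ if $p\le b_1$, and $I_j+(j-I_j)(p-b_1)/b_2$ otherwise. In both cases it is affine in $I_j$, with slope in $[0,1]$ and expectation $jp/b$. The law of total variance proves the claim.

Routing $\boldsymbol Z_j-j\boldsymbol Z/b$ along the path now gives
$$\mathbb E\|\boldsymbol Z_j-j\boldsymbol Z/b\|\le\sum_p c_{x_px_{p+1}}\,\mathbb E|Y_{jp}-jp/b|\le18E\sqrt{\lceil\log b\rceil}.\qquad∎$$

**Proof of Theorem 3.** Write $e_k=e(k\boldsymbol\mu)$, $\bar e_r=\max_{0\le j\le r}e_j$ and $h=\lceil\log M\rceil$. Subadditivity gives
$$e_{k+l}\le e_k+e_l,\qquad|e_k-e_l|\le e_{|k-l|}\le e_k+e_l.\tag{6}$$

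*Step 1: averages control maxima.* For every interval $I$ of $r+1$ nonnegative integers,
$$(r+1)\,\bar e_r\le8\sum_{m\in I}e_m.\tag{7}$$
To see this, let $j\le\lceil r/2\rceil$. There are at least $(r+1)/2$ pairs $(i,i+j)$ in $I$. Summing $e_j\le e_i+e_{i+j}$ over them gives $(r+1)e_j\le4\sum_{m\in I}e_m$. Every integer in $[0,r]$ is a sum of two such values of $j$, which proves (7).

*Step 2: anchors.* Fix a mode for each of the $P$ unimodal summands of $w$. Call $k\in\{0,\dots,M\}$ an *anchor* if it equals $0$, $M$, one of these modes $m_0$, or $m_0\pm2^i$ for an integer $i\ge0$. There are $B\le2+P(2h+3)$ anchors.

Proposition 1 gives a chain $(\boldsymbol X^k)$ on the anchors whose errors satisfy
$$\delta_k:=\|\boldsymbol X^k-k\boldsymbol\mu\|\le\Gamma e_k,\qquad\Gamma=\Gamma_B=O(1+\log P+\log h).$$

*Step 3: filling the gaps.* Let $k<l$ be consecutive anchors and $b=l-k$. Choose an integer vector $\boldsymbol O$ attaining $e_b$. Minimizing $\|\boldsymbol Z-\boldsymbol O\|$ over $\boldsymbol Z\ge0$ with total $b$ is a minimum-cost flow problem with integer constraints. The point $b\boldsymbol\mu$ is feasible and has value $e_b$. Hence some $\boldsymbol Z\in\mathbb Z_+^V$ has total $b$ and satisfies $\|\boldsymbol Z-b\boldsymbol\mu\|\le2e_b$. It follows that $e(i\boldsymbol Z/b)\le3\bar e_b$ for $0\le i\le b$.

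Match the multiset $\boldsymbol Z$ to the multiset $\boldsymbol W=\boldsymbol X^l-\boldsymbol X^k$ at minimum cost. This cost is
$$\|\boldsymbol Z-\boldsymbol W\|\le2\bar e_b+\delta_k+\delta_l.$$
Order $\boldsymbol Z$ by Proposition 2, let $\boldsymbol W_j$ consist of the partners of $\boldsymbol Z_j$, and set $\boldsymbol X^{k+j}=\boldsymbol X^k+\boldsymbol W_j$. Doing this in every gap extends the chain to all of $\{0,\dots,M\}$.

For $m=k+j$ with $0<j<b$,
$$\begin{aligned}\mathbb E\|\boldsymbol X^m-m\boldsymbol\mu\|&\le\delta_k+\mathbb E\|\boldsymbol W_j-\boldsymbol Z_j\|+\mathbb E\|\boldsymbol Z_j-j\boldsymbol Z/b\|+\|j\boldsymbol Z/b-j\boldsymbol\mu\|\\&\le2\delta_k+\delta_l+(4+54\sqrt h)\,\bar e_b.\end{aligned}$$
By (6), both $\delta_k$ and $\delta_l$ are at most $\Gamma(e_m+\bar e_b)$.

Let $m_0$ be any of the modes. Since $m$ is not an anchor, $2^i<|m-m_0|<2^{i+1}$ for some $i$. The choice of anchors then gives $b\le2^i\le|m-m_0|$. Thus
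$$\mathbb E\|\boldsymbol X^m-m\boldsymbol\mu\|\le3\Gamma e_m+(3\Gamma+4+54\sqrt h)\,\bar e_{|m-m_0|}.\tag{8}$$
This inequality also holds when $m$ is an anchor.

*Step 4: summation.* A nonnegative unimodal function with mode $m_0$ is a nonnegative combination of indicators of intervals containing $m_0$. On such an interval $I$ we have $|m-m_0|\le|I|-1$, so (7) gives $\sum_{m\in I}\bar e_{|m-m_0|}\le8\sum_{m\in I}e_m$. Summing (8) over all these intervals yields
$$\mathbb E\sum_m w(m)\|\boldsymbol X^m-m\boldsymbol\mu\|\le(27\Gamma+32+432\sqrt h)\sum_m w(m)e_m.$$
The last sum is at most $z^*$ by (2). Fix an outcome of the random chain that is no worse than its expectation. Lemmas 3 and 1 give
$$z^{TS}\le\kappa\,(54\Gamma+65+864\sqrt h)\,z^{MS}.$$
Since $\log h=O(\sqrt h)$, the theorem follows. ∎

## Appendix C. Examples Showing Tightness

**Example 1 (one spare site fewer).** Fix $\beta$ and $k$ with $q=\lceil\beta k\rceil\ge2$. A hub has $q$ colocated sites, and each of $k-1$ outposts has one site. Thus $M=s(k)$. Distinct locations are at distance 1. For small $\varepsilon>0$, the profile $\boldsymbol\mu$ puts mass $\varepsilon$ at each outpost and the rest at the hub.

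There are two stages, with weights 1 and budgets $1$ and $k-1$. There are also two scenarios:

- With probability $1-\sqrt\varepsilon$, the market sizes in the two stages are $0$ and $1$.
- With probability $\sqrt\varepsilon$, they are $\beta$ and $\beta k$.

An adaptive planner first opens a hub site and observes the scenario. In the small market it then opens all outposts and pays nothing. In the large market it opens the remaining hub sites first, and pays at most $k\varepsilon$ and $k^2\varepsilon$ in the two stages. Hence $z^{MS}\le(\kappa k+k^2)\varepsilon^{3/2}$.

A fixed list that opens at most $s(k)-1$ sites omits its last site in both scenarios. If that site is an outpost, the small market costs at least $\varepsilon$. If it is at the hub, the large market costs at least $\beta k(1-k\varepsilon)-(q-1)$, which tends to a positive constant as $\varepsilon\to0$. In either case the objective value is $\Omega(\varepsilon)$, so its ratio to $z^{MS}$ tends to infinity.

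For $\beta=1$ and $k=2$ we have $M=3$ and $s(k)-1=k$. This proves Remark 2. ∎

**Example 2 (a straight road; proof of Theorem 4).** We use the following theorem of Halász (1981). There is a constant $c_H>0$ such that every set $\mathcal P$ of $b\ge2$ points in $[0,1)^2$ satisfies
$$\int_0^1\!\!\int_0^1\big|\#\big(\mathcal P\cap([0,x)\times[0,y))\big)-bxy\big|\,dx\,dy\ge c_H\sqrt{\log b}.\tag{9}$$

Place site $i$ and a customer of mass $1/M$ at the point $(i-\tfrac12)/M$, for each $i\in[M]$. For a set $S$ of $k$ sites, put $D_S(x)=\#(S\cap[0,x))-kx$. On a line, transport cost is the $L^1$ distance between cumulative masses. The cumulative mass of $\boldsymbol\mu$ is within $1/(2M)$ of $x$, so
$$\big|Q(S,k\boldsymbol\mu)-\|D_S\|_{L^1}\big|\le\tfrac12.\tag{10}$$

Let $L=\lfloor M/4\rfloor$. With probability $\alpha$, both budgets are zero. Otherwise the first budget is uniform on $[L]$ and the second equals $L$. Demand is $K_n\boldsymbol\mu$. Take $\gamma_1=0$ and $\gamma_2=1$, so the instance has at most two modes.

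*The adaptive planner.* Begin the first list with the sites $4,8,\dots,4L$. After observing a positive first budget $j$, the planner knows the final budget $K=L+j$.

Divide $[0,1)$ into $K$ equal half-open intervals. Their length is at least $1/M$ and less than $4/M$. Each therefore contains a site, and contains at most one open site. Open one site in each of the $L$ intervals that has none.

The resulting set has $|D_S|\le1$, so its cost is at most $3/2$. This cost is deterministic given the first stage. Therefore $z^{MS}\le\frac32(1-\alpha)$. Also $z^{MS}>0$, because $K<M$ leaves some customer without a colocated facility.

*A fixed list.* Write $D_k=D_{S_k}$, $A=L^{-1}\sum_{k=L+1}^{2L}\|D_k\|_{L^1}$ and $b=\lfloor L/2\rfloor$. Choose $k_0\in\{L+1,\dots,L+b\}$ with $\|D_{k_0}\|_{L^1}\le LA/b$.

Let $x_j$ be the position of the $(k_0+j)$th listed site, and let $\mathcal P=\{(x_j,(j-1)/b):j\in[b]\}$. For $(j-1)/b<y\le j/b$, the expression inside the absolute value in (9) equals
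$$D_{k_0+j}(x)-D_{k_0}(x)+(j-by)x.$$
Since $k_0+b\le2L$ and $L\le3b$, we obtain
$$c_H\sqrt{\log b}\le2LA/b+1\le6A+1.$$

The second-stage cost $g_2$ vanishes outside an event of probability $1-\alpha$. Hence $\mathrm{CVaR}_\alpha(g_2)=\mathbb Eg_2/(1-\alpha)$, and $\rho_2(g_2)=\kappa\,\mathbb Eg_2$. By (10), $\mathbb Eg_2\ge(1-\alpha)(A-\frac12)$. These bounds hold for every list, so
$$\frac{z^{TS}}{z^{MS}}\ge\frac{\kappa}{9}\big(c_H\sqrt{\log b}-4\big).$$
For large $M$ this is at least $c_0\kappa\sqrt{\log M}$.

If $\lambda=0$, delete the scenario with zero budgets. The same calculation applies, the budgets are stagewise independent, and there is one mode. ∎
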